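\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BZ}{\mathcal{B}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\med}{\mathfrak{m}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Small Can a Reduced-Order Band Structure Model Be?\\[6pt]
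Optimal Exponents Beyond Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reduced model of a periodic medium is a pair of $n\times n$ Hermitian
stiffness and mass matrices coupling neighboring cells. When the pair is
obtained by projection, its accuracy is limited by the Kolmogorov $n$-width of
the Bloch modes. We determine the optimal convergence exponent for the
dispersion surfaces when the pair is arbitrary. For scalar media in $d$
dimensions, with measurable coefficients bounded above and away from zero, we
construct models with nonnegative stiffness and positive mass that reproduce
any fixed number of lowest bands over the whole Brillouin zone. The error is at
most $C\exp(-cn^{2/d})$ for $d\ge2$, where the result also covers elasticity,
and $C\exp(-cn^2/\log^2n)$ for $d=1$. No spectral gap is assumed. The exponent
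$2/d$ is optimal: in the worst case over any ball of scalar media, the error is
at least $\exp(-Cn^{2/d}\log n)$, and for $d=1$ this lower bound holds for each
medium. Over the same balls, projection has worst-case error at least
$\exp(-Cn^{1/d}\log n)$. Up to powers of $\log\log(1/\eps)$, the worst-case size
needed for accuracy $\eps$ is therefore $|\log\eps|^{d/2}$, whereas projection
needs at least $|\log\eps|^{d}$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} band structure, reduced-order models, lattice
models, Kolmogorov $n$-width, dispersion error

\section{Introduction}

The dispersion surfaces of a periodic medium are the eigenvalues of a large
problem that depends on a wave vector $\kk$. Band gaps and densities of states
are read from these surfaces, and computing them calls for very many values of
$\kk$. One therefore replaces the large problem by a small one of the same
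form. There are two established ways of doing so.

\textit{Projection methods} select a few vectors and restrict the stiffness and
mass operators to their span. Examples are Shirley's basis for electronic
bands~\cite{Shirley}, the Reduced Bloch Mode Expansion (RBME) of
Hussein~\cite{Hussein}, and the Bloch Mode Synthesis (BMS) of Krattiger and
Hussein~\cite{BMS}. Srivastava~\cite{Srivastava} asked how close such methods
are to optimal, and proposed the Kolmogorov $n$-width of the set of Bloch modes
as the standard of comparison. For an isolated group of bands he obtained
bounds of the form $C\exp(-\beta n^{1/d})$, which correspond to a model of size
$|\log\eps|^d$ at accuracy $\eps$. He also observed numerically that greedy
bases nearly attain the width.

\textit{Direct methods} choose the small matrices so as to match the spectrum.
They go back to the fitted tight-binding models of Slater and
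Koster~\cite{SlaterKoster}. Later examples are spring--mass chains with
prescribed dispersion~\cite{Kazemi} and the parametric matrix models of Cook et
al.~\cite{Cook}. The same idea is used in numerical wave propagation. A finite
element of degree $n$ on a uniform rod has a factorially small dispersion
error~\cite{Ainsworth}, and a modified mass matrix gains two further
orders~\cite{AinsworthWajid,DengCalo}.

The $n$-width constrains only the first kind of method, because it measures how
well eigenvectors can be approximated. Yet two dense models of equal size and
equal coupling range cost the same to solve, however they were found. If the
band structure is the quantity of interest, the optimality question of
\cite{Srivastava} becomes: \emph{how accurate can any reduced model of size $n$
be, and does projection come close?}

We find the optimal exponent in every dimension, and show that projection
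reaches at most half of it. The following bounds concern a fixed number of
lowest bands of a scalar medium, and models that couple neighboring cells only.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & best model, upper bound & best model, lower bound & projection, lower bound\\
\midrule
$d=1$ & $C\exp(-cn^2/\log^2 n)$ & $\exp(-Cn^2\log n)$ & $\exp(-Cn\log n)$\\
$d\ge2$ & $C\exp(-cn^{2/d})$ & $\exp(-Cn^{2/d}\log n)$ & $\exp(-Cn^{1/d}\log n)$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds hold for every medium with coefficients bounded above and away
from zero, whether or not the bands cross. The lower bounds hold in the worst
case over any ball of such media, and the lower bound for the best model in one
dimension holds for each medium. In particular, the whole zone of a planar
crystal can be treated at the pure exponential rate that \cite{Srivastava}
obtains along a path. In one dimension the upper bound holds simultaneously for
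a fixed fraction of all $n$ bands of the model. To our knowledge, this rate is
new even for the uniform rod.

For $d\ge2$ the construction has two steps, and each has an antecedent. The
first produces a long-range model of bounded size. It is related to Wannier
interpolation of entangled bands~\cite{SMV}, for which Cornean, Gontier, Levitt
and Monaco~\cite{CGLM} proved superpolynomial localization under hypotheses on
the crossings, and to the redundant frames of Kuchment~\cite{Kuchment}. The
second step trades range for size. Its combinatorial idea comes from Boralevi et
al.~\cite{Boralevi}, who write a polynomial of degree $p$ in $d\ge2$ variables
as a determinant of size $O(p^{d/2})$. Their matrices are neither Hermitian nor
definite. We need both properties, since the prescribed bands must be the lowest
ones. In one dimension this idea gains nothing, and the proof rests instead on
an interpolation theorem on the dispersion curve. The lower bounds use Warren's
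counting method~\cite{Warren} and a transcendence estimate of the type studied
by Coman and Poletsky~\cite{ComanPoletsky}.

Section~\ref{sec:benchmark} defines the optimal error and gives a counting
principle for it. Section~\ref{sec:construction} constructs the models for
$d\ge2$, Section~\ref{sec:1d} treats one dimension, and Section~\ref{sec:lower}
proves the lower bounds for composites. Each proposition and theorem is stated
after the argument that proves it.

\subsection{Problem formulation}

The unit cell is $\Omega=(0,1)^d$ and the Brillouin zone is
$\BZ=\R^d/2\pi\Z^d$. A \emph{scalar medium} is a pair $\med=(E,\rho)$ of real,
measurable, $\Z^d$-periodic functions with
$\kappa_0^{-1}\le E,\rho\le\kappa_0$ for some $\kappa_0$. These pairs form an
open subset $\calX$ of $L^\infty\times L^\infty$. The bands
$\lambda_1(\kk)\le\lambda_2(\kk)\le\cdots$, where $\lambda=\omega^2$, are the
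eigenvalues of
\begin{equation}\label{eq:pde}
 -\nabla\cdot(E\nabla\psi)=\lambda\rho\,\psi,\qquad
 \psi(\xx+\mathbf e_l)=z_l\,\psi(\xx),\qquad z_l=e^{ik_l}.
\end{equation}
We write $H^1_\kk$ for the functions in $H^1(\Omega)$ that satisfy these
boundary conditions. A trigonometric polynomial has degree at most $p$ if its
frequencies lie in $[-p,p]^d$. The letters $c,C$ denote positive constants that
may change from line to line.

\subsection{Affine structure in $\kk$}

Following \cite{Srivastava}, we consider pencils
\begin{equation}\label{eq:affine}
 K(\kk)=\sum_{\alpha\in\{-1,0,1\}^d}z^\alpha K_\alpha,\qquad
 M(\kk)=\sum_{\alpha\in\{-1,0,1\}^d}z^\alpha M_\alpha .
\end{equation}
The coefficients are bounded operators on a Hilbert space $V$. For real $\kk$
we require that $K(\kk)$ and $M(\kk)$ be nonnegative, that $M(\kk)$ be compact,
and that
\begin{equation}\label{eq:A1}
 \kappa^{-1}\le B(\kk):=K(\kk)+M(\kk)\le\kappa .
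\end{equation}
Let $1\ge g_1(\kk)\ge g_2(\kk)\ge\cdots$ be the eigenvalues of
$G=B^{-1/2}MB^{-1/2}$, continued by zeros if necessary. The bands are
$\lambda_j=1/g_j-1$. To treat the first $J$ of them we fix $N\ge J$ and
$\delta>0$ with
\begin{equation}\label{eq:A2}
 g_J(\kk)-g_{N+1}(\kk)\ge\delta\qquad\text{for all }\kk\in\BZ .
\end{equation}
For $N=J$ this is a gap condition. For general $N$ it says only that some
higher band stays above the $J$-th, and it allows every band to touch the next.
Appendix~\ref{app} shows that every scalar or uniformly elliptic elastic medium
satisfies \eqref{eq:affine}--\eqref{eq:A2}, with $\kappa,N,\delta$ depending
only on $d$, $J$ and the bounds on the coefficients.

\section{A Benchmark for All Reduced Models}\label{sec:benchmark}

\begin{definition}[Optimal model error]
A \emph{lattice model of size $n$} is a pencil $(\wt K,\wt M)$ of the form
\eqref{eq:affine} on $\C^n$, with $\wt K(\kk)\ge0$ and $\wt M(\kk)>0$ on $\BZ$.
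Let $\wt\lambda_1\le\dots\le\wt\lambda_n$ be its bands. For $n\ge J$, put
\[
 e_n^J=\inf_{(\wt K,\wt M)}\ \sup_{\kk\in\BZ}\ \max_{j\le J}\
 |\wt\lambda_j(\kk)-\lambda_j(\kk)| .
\]
\end{definition}

Bands are compared in increasing order, so an accurate model has no spurious
branch among its first $J$. Adding an uncoupled degree of freedom of high
frequency shows that $e_n^J$ is nonincreasing in $n$. Also $e_n^J\ge e_n^1$, so
lower bounds are needed only for $J=1$.

\subsection{Projection methods}

A projection method applies the Rayleigh--Ritz procedure to nonzero trial spaces
$X(\kk)\subset H^1_\kk$. There are two usual forms. In the first, a fixed space
$V_n$ of periodic factors is chosen and $X(\kk)=e^{i\kk\cdot\xx}V_n$. In the
second, $X(\kk)=T(\kk)V_n$, where
$T(\kk)=\sum_{\alpha\in\{0,1\}^d}z^\alpha T_\alpha$ imposes the Bloch
conditions. The next definition includes both.

\begin{definition}[Optimal projection error]
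For a scalar medium, $\pi_n$ is the infimum of
$\sup_\kk(\wt\lambda_1(\kk)-\lambda_1(\kk))$, where $\wt\lambda_1(\kk)$ is the
lowest Ritz value on $X(\kk)$. The infimum is over families for which all the
spaces $X(\kk)$, or all the spaces $e^{-i\kk\cdot\xx}X(\kk)$, lie in one
subspace of $L^2(\Omega)$ of dimension at most $2^dn$.
\end{definition}

Thus $\pi_n$ is a lower bound for the error of RBME, BMS, snapshot SVD bases and
greedy bases of size $n$.

\subsection{Counting band structures}

A lattice model has at most $2\cdot3^dn^2$ real parameters. They may be
arbitrarily large, but we can still count the band structures they produce. We
use Warren's bound~\cite{Warren,PollackRoy}: $s$ real polynomials of degree at
most $D$ in $P$ variables take at most $(CsD)^P$ sign vectors in
$\{-1,0,1\}^s$, where $C$ is absolute.

Fix a cube $\calQ\subset\R^d$, a number $L\ge1$, and $0<\eps\le1/2$. Take an
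$\eps$-net of $\calQ$ with $O(\eps^{-d})$ points, and the levels
$t\in\eps\Z\cap[-1,L+1]$. The inequality $\wt\lambda_1(\kk)>t$ holds exactly
when all leading principal minors of $\wt K(\kk)-t\wt M(\kk)$ are positive. Over
the net and the levels, these minors are $O(n\eps^{-d-1})$ real polynomials of
degree at most $n$ in the parameters. They take at most $(n/\eps)^{Cn^2}$ sign
vectors.

Suppose two $L$-Lipschitz functions $\calQ\to[0,L]$ lie within $\eps$ of the
first bands of two models with the same sign vector. On the net the two bands
differ by at most $\eps$, so the functions differ by at most $3\eps$. On $\calQ$
they differ by at most $5L\eps$. This proves the following.

\begin{proposition}[Counting bound]\label{prop:count}
Let $\mathcal F$ be a set of $L$-Lipschitz functions $\calQ\to[0,L]$ with mutual
uniform distances greater than $5L\eps$. If each is uniformly within $\eps$ of
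the first band of a lattice model of size $n$, then
\[
 \log\#\mathcal F\le Cn^2\log(n/\eps),\qquad C=C(d,L,\calQ).
\]
\end{proposition}

\section{Construction for the Bloch Eigenvalue Problem}\label{sec:construction}

In this section we assume \eqref{eq:affine}--\eqref{eq:A2}. Constants depend
only on $d,\kappa,N,\delta$.

\subsection{A long-range model of bounded size}

\paragraph{Local holomorphic factors.}
The coefficients in \eqref{eq:affine} are Fourier coefficients, so they have
norm at most $\kappa$. By \eqref{eq:A1}, the operators $B^{-1/2}$ and $G$ are
therefore bounded holomorphic functions of $z$ in a fixed neighborhood of the
unit torus.

Fix $z^0$ on the torus. By \eqref{eq:A2}, the spectrum of $G(z^0)$ cuts the
interval $[g_J-\delta/2,g_J]$ into at most $N$ pieces. The midpoint $\theta$ of
the longest piece satisfies $\theta\ge\delta/2$ and has distance at least
$\delta/(4N)$ from the spectrum. Let $\Gamma$ be the boundary of the rectangle
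$[\theta,2]+i[-1,1]$, put $\Lambda=4/\delta$, and define
\[
 P(z)=\frac1{2\pi i}\oint_\Gamma(\zeta-G(z))^{-1}\dd\zeta,\qquad
 F(z)=\frac1{2\pi i}\oint_\Gamma
 \Bigl(\Lambda+1-\frac1\zeta\Bigr)^{1/2}(\zeta-G(z))^{-1}\dd\zeta .
\]
The expression under the root has positive real part on the rectangle. By a
Neumann series there is a small $r>0$, independent of $z^0$, such that $P$ and
$F$ are bounded and holomorphic for $|z-z^0|_\infty\le8r$, with
$\norm{P(z)-P(z^0)}\le1/2$. The rank $J'$ of $P$ lies between $J$ and $N$.
Choose an isometry $\Psi$ from $\C^{J'}$ onto the range of $P(z^0)$, and set
\[
 \Phi(z)=F(z)\,\Psi\,\bigl(\Psi^*P(z)\Psi\bigr)^{-1/2}.
\]
On the torus, $P\Psi(\Psi^*P\Psi)^{-1/2}$ is an isometry onto the range of $P$.
If $\phi_j$ are orthonormal eigenvectors of $G$, it follows that there
\begin{equation}\label{eq:local}
 \Phi\Phi^*=F^2=\sum_{j\le J'}(\Lambda-\lambda_j)\,\phi_j\phi_j^*,
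 \qquad \lambda_{J'}<\Lambda .
\end{equation}

\paragraph{Interpolation on patches.}
Divide the circle into equal arcs of length between $r/2$ and $r$. This divides
$\BZ$ into a bounded number of cubes, with centers $\kk^\nu$. Let $\Phi_\nu$ and
$J_\nu$ be the factor and the rank constructed at $\kk^\nu$, and let
$U_\nu=\{|\kk-\kk^\nu|_\infty\le r\}$.

In each variable take a sequence of distinct nodes $e^{ik_l}$ with
$|k_l-k^\nu_l|\le r$, and expand $\Phi_\nu$ in the tensor-product Newton series.
By Cauchy's formula the divided difference of order $\alpha$ has norm at most
$C(7r)^{-|\alpha|}$. The corresponding Newton polynomial is bounded by
$(2r)^{|\alpha|}$ on $U_\nu$ and by $2^{|\alpha|}$ on $\BZ$. Hence the
interpolant $\Phi_{\nu,q}$ of degree $q$ in each $z_l$ satisfies, for a constant
$C_0\ge1$,
\begin{equation}\label{eq:newton}
 \norm{\Phi_\nu-\Phi_{\nu,q}}\le C2^{-q}\ \text{ on }U_\nu,\qquad
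 \norm{\Phi_{\nu,q}}\le C\,C_0^{\,q}\ \text{ on }\BZ .
\end{equation}

\paragraph{Gluing.}
Convolve the indicator function of each arc with the probability density
proportional to $(1+\cos t)^m$. The results are nonnegative trigonometric
polynomials of degree at most $m$ with sum one. Each is $O(e^{-cm})$ at distance
more than $r$ from the midpoint of its arc. By the Fej\'er--Riesz theorem, each
is the squared modulus of a polynomial in $e^{it}$. Take $m$ to be a large
multiple of $q$ and form tensor products. We obtain trigonometric polynomials
$\chi_\nu$ of degree at most $Cq$ with
\[
 \sum_\nu|\chi_\nu|^2=1,\qquad |\chi_\nu|\le C(2C_0)^{-q}\ \text{ outside }U_\nu .
\]
Let $s=\sum_\nu J_\nu$, and consider the block rows
\[
 X=[\chi_\nu\mathbf 1_{U_\nu}\Phi_\nu]_\nu,\qquad
 X_q=[\chi_\nu\Phi_{\nu,q}]_\nu ,
\]
which map $\C^s$ to $V$. By \eqref{eq:newton}, $\norm{X-X_q}\le C2^{-q}$ on
$\BZ$. By \eqref{eq:local},
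\[
 XX^*=\sum_{j:\,w_j>0}w_j\,(\Lambda-\lambda_j)\,\phi_j\phi_j^*,\qquad
 w_j(\kk)=\sum_{\nu:\ \kk\in U_\nu,\ J_\nu\ge j}|\chi_\nu(\kk)|^2 .
\]
In this sum both $w_j$ and $\Lambda-\lambda_j$ are positive and nonincreasing in
$j$. For $j\le J$ we have $0\le1-w_j\le C4^{-q}$. Thus the $j$-th largest
eigenvalue of $X_q^*X_q$ is within $C_12^{-q}$ of $\Lambda-\lambda_j$ for
$j\le J$, with a constant $C_1$. The matrix
$H=(\Lambda+C_12^{-q})I-X_q^*X_q$ now has the following properties.

\begin{proposition}[Long-range model]\label{prop:long}
For each $q\ge1$ there is a Hermitian matrix trigonometric polynomial $H$, of
size $s\le C$ and degree at most $Cq$, such that $0\le H\le C$ and its
eigenvalues in increasing order satisfy
\[
 0\le\lambda_j(H(\kk))-\lambda_j(\kk)\le C2^{-q}\qquad(j\le J,\ \kk\in\BZ).
\]
\end{proposition}

Crossings and Chern numbers cause no obstruction here, because the frame is
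redundant and is allowed to depend on $q$.

\subsection{From long range to neighboring cells}

\paragraph{Trees.}
Call a finite set $\calT\subset\Z_{\ge0}^d$ a \emph{tree} if it contains $0$ and
each other $\alpha\in\calT$ has a chosen parent
$\alpha-\mathbf e_{l(\alpha)}\in\calT$. On $(\C^s)^{\calT}$ define
\begin{equation}\label{eq:D}
 (Dx)_0=x_0,\qquad
 (Dx)_\alpha=x_\alpha-z_{l(\alpha)}\,x_{\alpha-\mathbf e_{l(\alpha)}} .
\end{equation}
Let $\iota$ embed $\C^s$ as the block at $0$. Then
$v:=D^{-1}\iota=(z^\alpha I_s)_{\alpha\in\calT}$, and $v^*v=\#\calT\cdot I_s$.

Let $H=\sum_\gamma H_\gamma z^\gamma$ be Hermitian of size $s$, with frequencies
in $\calT-\calT$ and $0\le H\le h$, where $h>0$. For each frequency choose
$\alpha,\beta\in\calT$ with $\gamma=\beta-\alpha$, and place $H_\gamma$ in block
$(\alpha,\beta)$ of a matrix. Let $A$ be the Hermitian part of this matrix. Then
\begin{equation}\label{eq:gram}
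 v^*Av=H,\qquad
 \norm A\le\Bigl(\sum_\gamma\norm{H_\gamma}_{\rm HS}^2\Bigr)^{1/2}\le h\sqrt s,
\end{equation}
the last step by Parseval's identity.

\paragraph{A definite realization.}
Put $\Sigma=2h\sqrt s\,I-A>0$ and $b=2h\sqrt s\,\#\calT$, and define
\[
 \wt M=D\,\Sigma^{-1}D^*,\qquad \wt K=b\,\wt M-\iota\iota^* .
\]
The entries involve only $1$, $z_l$, $\bar z_l$ and $z_l\bar z_{l'}$, so the
pencil has the form \eqref{eq:affine}. Clearly $\wt M>0$. Moreover
\[
 \wt M^{-1}\wt K=bI-\wt M^{-1}\iota\iota^*,\qquad
 \iota^*\wt M^{-1}\iota=v^*\Sigma v=bI-H .
\]
The nonzero eigenvalues of $\wt M^{-1}\iota\iota^*$ are those of $bI-H$. The
bands of the pencil are therefore the eigenvalues of $H$ and the constant $b$.
In particular $\wt K\ge0$. Finally, $\Sigma$ has condition number at most $3$,
$\norm D\le1+\sqrt d$, and $\norm{D^{-1}}\le\#\calT$, since the blocks of
$D^{-1}$ have norm at most one.

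\begin{proposition}[Exact reduction of the range]\label{prop:fold}
Let $\calT$ be a tree, and let $H$ be a Hermitian $s\times s$ trigonometric
polynomial with frequencies in $\calT-\calT$ and $0\le H\le h$, $h>0$. There is
a lattice model of size $s\,\#\calT$ whose lowest $s$ bands are exactly the
eigenvalues of $H$. Its other bands equal $2h\sqrt s\,\#\calT$, and its mass
matrix has condition number at most $3(1+\sqrt d)^2(\#\calT)^2$.
\end{proposition}

\paragraph{Small trees with large difference sets.}
For $d=1$, the tree $\{0,\dots,p\}$ has difference set $\{-p,\dots,p\}$. For
$d\ge2$ let $\ell=\lceil\sqrt p\,\rceil$, and take the integer points
\begin{align*}
 \calT_1&=\{(a,\,p,\,p\mathbf 1+\mathbf c):\ 0\le a\le2p,\
 \mathbf c\in\{0,\dots,\ell-1\}^{d-2}\},\\
 \calT_2&=\{(p,\,a,\,\ell\,\mathbf c):\ 0\le a\le2p,\
 \mathbf c\in\{0,\dots,2\ell\}^{d-2}\}.
\end{align*}
Division with remainder shows that $\calT_1-\calT_2$ contains
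$\{-p,\dots,p\}^d$. The two sets consist of $O(\ell^{d-2})$ segments of length
$2p$. Join the origin to the first point of each segment by an increasing
lattice path, which has length $O(p)$. The union is a tree with $O(p^{d/2})$
points. Apply Proposition~\ref{prop:fold} to this tree and to the matrix of
Proposition~\ref{prop:long}. The resulting model has size at most
$Cq^{\max(1,d/2)}$ and error at most $C2^{-q}$.

\begin{theorem}[Upper bound without a gap]\label{thm:upper}
Under \eqref{eq:affine}--\eqref{eq:A2},
\[
 e_n^J\le C\exp\bigl(-c\,n^{\min(1,2/d)}\bigr),\qquad n\ge J,
\]
where $c,C$ depend only on $d,\kappa,N,\delta$. For $n\ge C$ this bound is met
by a model of size at most $n$ whose first $J$ bands are upper bounds for the
true ones, whose eigenvalues are at most $Cn$, and whose mass matrix has
condition number at most $Cn^2$.
\end{theorem}

For $d\ge2$, accuracy $\eps$ is thus reached with size $O(|\log\eps|^{d/2})$.
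The construction consults the full problem at only $O(|\log\eps|^d)$ wave
vectors, namely the centers and the interpolation nodes. It saves a square root
because it spends one block of a matrix on each Fourier coefficient, where the
usual width estimate spends whole basis vectors.

\subsection{Sharpness among affine pencils}

The same construction produces pencils that are hard to reduce. Take $s=1$ and
$\calT=\{0,\dots,p\}^d$, and replace $z_l$ by $z_l/(2d)$ in \eqref{eq:D}. Then
$\norm{D-I}\le1/2$ and $v=((2d)^{-|\alpha|}z^\alpha)_\alpha$, so
$v_0=v^*v$ is a constant in $[1,4/3]$. Put $\eta=(4d)^{-2dp}$. Let $f$ be a real
trigonometric polynomial of degree at most $p$ whose coefficients have $\ell^2$
norm at most $\eta$. As in \eqref{eq:gram}, $f=v^*Av$ with $A$ Hermitian and
$\norm A\le(2d)^{2dp}\eta\le1/4$. Set
\[
 B=D(I+A)^{-1}D^*,\qquad M=\tfrac18\iota\iota^*,\qquad K=B-M .
\]
Then $1/5\le B\le3$, $g_1=(v_0+f)/8$ and $g_2=0$. So
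\eqref{eq:affine}--\eqref{eq:A2} hold with $\kappa=5$, $J=N=1$ and
$\delta=1/16$. The bands $\lambda_1=8/(v_0+f)-1$ are bounded and Lipschitz,
uniformly in $p$ and $f$.

The admissible $f$ form a ball of radius $\eta$ and real dimension
$m=(2p+1)^d$. By comparison of volumes it contains at least $\eta^{-m}$ points
at mutual distance at least $\eta^2$. Suppose that $p$ is large, that
$n\le1/\eta$, and that all these pencils have $e_n^1<\eta^3$. Then
Proposition~\ref{prop:count} gives $m\le Cn^2$. This is false when $p$ is a
large multiple of $n^{2/d}$, so some pencil has $e_n^1\ge\exp(-Cn^{2/d})$.

For $d=1$, take instead $p=n+1$ and $f=\eta\cos pk$. A first band within $c\eta$
of $\lambda_1$ crosses every level $t$ in some interval at least $2p$ times.
Choose such a $t$ that is not an eigenvalue of the model at $k=0$. Then
$\det(\wt K(k)-t\wt M(k))$ is a nonzero trigonometric polynomial of degree at
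most $n$ with more than $2n$ zeros, which is impossible.

\begin{proposition}[Sharpness for affine pencils]\label{prop:abstract}
For all $d$ and $n$ there is a finite-dimensional pencil satisfying
\eqref{eq:affine}--\eqref{eq:A2}, with $\kappa=5$, $J=N=1$ and $\delta=1/16$,
for which $e_n^1\ge\exp(-C(d)\,n^{\min(1,2/d)})$.
\end{proposition}

Theorem~\ref{thm:upper} is therefore sharp under its own hypotheses, with no
logarithmic loss. To improve on exponential convergence in one dimension, we
must use the differential equation.

\section{The 1-D Problem}\label{sec:1d}

In this section $d=1$. Until Section~\ref{sec:1dlower}, constants depend only on
$\kappa_0$.

\subsection{Problem setup}

Let $\psi_1,\psi_2$ solve $-(E\psi')'=\lambda\rho\psi$, with $(\psi,E\psi')$
equal to $(1,0)$ and $(0,1)$ at $x=0$. Put
\[
 \Delta(\lambda)=\psi_1(1)+(E\psi_2')(1),\qquad S(\lambda)=\psi_2(1).
\]
We use the following facts of Floquet theory~\cite{BES}. The functions $\Delta$
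and $S$ are entire and bounded by $Ce^{C\sqrt{|\lambda|}}$. The zeros of $S$ are
simple. They are the Dirichlet eigenvalues $\mu_j$ of the cell, and
\begin{equation}\label{eq:floquet}
 (\pi j/\kappa_0)^2\le\mu_j\le(\pi j\kappa_0)^2,\qquad(-1)^j\Delta(\mu_j)\ge2 .
\end{equation}
The bands are the roots of $\Delta(\lambda)=2\cos k$. For $0<|k|<\pi$ they
satisfy $\mu_{j-1}<\lambda_j(k)<\mu_j$, where $\mu_0=0$.

\paragraph{Dynamic stiffness.}
For real $\lambda$ with $S(\lambda)\ne0$, let $\psi$ be the solution with
boundary values $1$ and $e^{ik}$. Integration by parts and the constancy of the
Wronskian give
\[
 Y(\lambda,k):=\int_0^1\bigl(E|\psi'|^2-\lambda\rho|\psi|^2\bigr)\dd x
 =\frac{\Delta(\lambda)-2\cos k}{S(\lambda)} .
\]
Let $h_k$ be this solution for $\lambda=0$. Let $p_j(k)$ be the squared modulus
of its coefficient on the $j$-th Dirichlet mode, normalized in
$L^2(\rho\dd x)$. Since $|h_k|\le1$, we have $\sum_jp_j\le\kappa_0$. Expanding
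$\psi-h_k$ in Dirichlet modes gives
\begin{equation}\label{eq:Y}
 Y(\lambda,k)=Y_0(k)-\lambda\sum_{j\ge1}\frac{p_j(k)}{1-\lambda/\mu_j},\qquad
 Y_0(k)=\frac{2-2\cos k}{S(0)}\ge0 .
\end{equation}
Comparing residues, we find
$p_j(k)=(\Delta(\mu_j)-2\cos k)/(\mu_j^2S'(\mu_j))$. Write
$\varsigma_+=\sin^2(k/2)$ and $\varsigma_-=\cos^2(k/2)$. Then
$p_j=a_j^+\varsigma_++a_j^-\varsigma_-$ with $a_j^+=p_j(\pi)$ and
$a_j^-=p_j(0)$. By \eqref{eq:floquet},
\begin{equation}\label{eq:margin}
 a_j^\pm\ge\frac4{\mu_j^2\,|S'(\mu_j)|}\qquad\text{when }(-1)^j=\pm1 .
\end{equation}

We shall replace the series \eqref{eq:Y} by $O(n)$ terms whose weights are
nonnegative trigonometric polynomials of degree $O(n)$. Such a sum has of order
$n^2$ coefficients, but it can be realized with $O(n)$ degrees of freedom. It
has to match $Y$ only on the dispersion curve.

\subsection{Interpolation on the dispersion curve}

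Fix an integer $W\ge2$, which will be proportional to $n$.

\paragraph{Decay of Floquet solutions.}
For $\lambda\notin[0,\infty)$ write $\Delta(\lambda)=\xi+1/\xi$ with
$|\xi|=e^{-\gamma}\le1$. Let $\psi$ be a nonzero solution with
$\psi(x+1)=\xi\psi(x)$, and put $v=e^{\gamma x}\psi$, normalized by
$\int_0^1\rho|v|^2=1$. Multiply the equation by $e^{\gamma x}\bar v$ and
integrate. The boundary terms cancel, and
\[
 \lambda=\int_0^1E\,(v'-\gamma v)(\bar v'+\gamma\bar v)\dd x .
\]
With $A_1^2=\int E|v'|^2$ and $A_2^2=\gamma^2\int E|v|^2$, this gives
$\operatorname{Re}\lambda=A_1^2-A_2^2$ and
$|\operatorname{Im}\lambda|\le2A_1A_2$. Hence
\[
 (\operatorname{Im}\sqrt\lambda)^2
 =\tfrac12(|\lambda|-\operatorname{Re}\lambda)\le A_2^2\le\kappa_0^2\gamma^2 .
\]
Let $\lambda=W^2\zeta$ with $1\le|\zeta|\le2$, and let $y>0$ be the distance
from $\zeta$ to $[0,\infty)$. Since
$y\le2|\zeta|^{1/2}|\operatorname{Im}\sqrt\zeta|$, there is $c_0>0$ with
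\begin{equation}\label{eq:poisson}
 \gamma\ge c_0Wy,\qquad
 \frac1{\Delta(W^2\zeta)-2\cos k}=\frac{\xi}{1-\xi^2}\sum_{m\in\Z}\xi^{|m|}e^{imk}.
\end{equation}

\paragraph{A weighted algebra.}
Put $\varphi(t)=c_1t/\log^2(e^2+t)$, with $c_1=\min(1,c_0/128)$. This function
is increasing, and it is subadditive because $\varphi(t)/t$ decreases. For
$f(\lambda,k)=\sum_mf_m(\lambda)e^{imk}$, with each $f_m$ continuous on the disc
$|\lambda|\le aW^2$ and holomorphic inside, define
\[
 \norm f_a=\sum_{m\in\Z}e^{\varphi(W|m|)}\max_{|\lambda|\le aW^2}|f_m(\lambda)| .
\]
The functions of finite norm form a Banach algebra. For functions of $k$ alone
we omit the subscript.

The difference $\varphi(t)-c_0yt/2$ is positive only if
$\log^2(e^2+t)<1/(64y)$. It is therefore always at most $\exp(y^{-1/2}/8)$.
Together with \eqref{eq:poisson}, this gives
\begin{equation}\label{eq:resolvent}
 \norm{\frac1{\Delta(W^2\zeta)-2\cos k}}
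 \le Cy^{-2}\exp\exp\bigl(\tfrac18y^{-1/2}\bigr).
\end{equation}

\paragraph{A Cauchy formula that crosses the spectrum.}
We need to integrate \eqref{eq:resolvent} around the origin. The device is of
the kind used in Dyn'kin's functional calculus~\cite{Dynkin}, and we give it
explicitly. The region
\[
 \mathcal L=\{x+iy:\ 1\le x\le2,\ |y|\le(x-1)^2(2-x)^2\}
\]
lies in the annulus $1\le|\zeta|\le2$. On it define
\[
 \beta(\zeta)=\exp\bigl(-e^{1/(\zeta-1)}-e^{1/(2-\zeta)}\bigr),\qquad
 \Theta(\zeta)=\int_1^\zeta\beta\Big/\int_1^2\beta .
\]
In $\mathcal L$, the number $1/(\zeta-1)$ has imaginary part of modulus at most
$1$ and real part at least $1/(2(x-1))$. The same holds for $1/(2-\zeta)$, with
$2-x$ in place of $x-1$. Use $\cos1>1/2$, and integrate first along the real
axis and then vertically. This shows that $\Theta$ is continuous on
$\mathcal L$, and that
\begin{equation}\label{eq:flat}
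 C\exp\bigl(-\tfrac12\exp(\tfrac14|y|^{-1/2})\bigr)
\end{equation}
bounds $|\Theta|$ on the left half of $\partial\mathcal L$ and $|1-\Theta|$ on
the right half.

Let $\zeta_\pm=3/2\pm i/16$. Define a complex measure $\nu$ by letting
$2\pi i\dd\nu$ equal
\begin{itemize}
\item $\dd\zeta$ on the counterclockwise arc of $|\zeta|=|\zeta_+|$ from
$\zeta_+$ to $\zeta_-$;
\item $\Theta\dd\zeta$ on the left half of $\partial\mathcal L$, from $\zeta_-$
to $\zeta_+$;
\item $(1-\Theta)\dd\zeta$ on the right half of $\partial\mathcal L$, from
$\zeta_-$ to $\zeta_+$.
\end{itemize}
If $F$ is holomorphic near the closed annulus, the last two paths can both be
moved onto the segment $[\zeta_-,\zeta_+]$, where the weights add up to one.
Thus
\begin{equation}\label{eq:cauchy}
 \int F\dd\nu=\frac1{2\pi i}\oint_{|\zeta|=3/2}F\dd\zeta .
\end{equation}
By \eqref{eq:flat}, the right side of \eqref{eq:resolvent} is integrable with
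respect to $|\nu|$.

\paragraph{Iteration.}
Define
\[
 (\mathcal Ef)(\lambda,k)=W^2\int
 \frac{\Delta(W^2\zeta)-\Delta(\lambda)}{W^2\zeta-\lambda}\;
 \frac{f(W^2\zeta,k)}{\Delta(W^2\zeta)-2\cos k}\dd\nu(\zeta).
\]
The first quotient is entire in $\lambda$ and bounded by $e^{CW}$ for
$|\lambda|\le6W^2$. Hence
\[
 \norm{\mathcal Ef}_6\le e^{CW}\norm f_3 .
\]
On the set
\[
 \mathcal C_W=\{(\lambda,k)\in[0,W^2)\times\BZ:\ \Delta(\lambda)=2\cos k\}
\]
the two differences involving $\Delta$ cancel, so $\mathcal Ef=f$ there by
\eqref{eq:cauchy}.

Let $\Pi$ truncate the Taylor series in $\lambda$ to degree less than $q$.
Cauchy's estimates give $\norm{\Pi g}_3\le2\norm g_6$ and
$\norm{(I-\Pi)g}_3\le2^{1-q}\norm g_6$. Fix $q\ge\kappa_0W$ to be a constant
integer multiple of $W$, so large that $\mathcal N=(I-\Pi)\mathcal E$ has
operator norm at most $1/2$ for $\norm\cdot_3$. As in iterative reconstruction
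from samples~\cite{FG}, put
\[
 g=(I-\mathcal N)^{-1}f,\qquad Q=\Pi\mathcal Eg .
\]
On $\mathcal C_W$ we have $Q=\mathcal Eg-\mathcal Ng=g-\mathcal Ng=f$. If $f$ is
real for real $\lambda$, we may replace $Q$ by
$\frac12\bigl(Q(\lambda,k)+\overline{Q(\bar\lambda,k)}\bigr)$.

\begin{proposition}[Interpolation on the dispersion curve]\label{prop:interp}
With this $q\le CW$, for every $f$ with $\norm f_3<\infty$ there is a function
$Q(\lambda,k)$, polynomial in $\lambda$ of degree less than $q$, such that
\[
 Q=f\ \text{ on }\mathcal C_W,\qquad\norm Q_3\le e^{CW}\norm f_3 .
\]
If $f$ is real for real $\lambda$, then $Q$ can be chosen with the same
property.
\end{proposition}

\subsection{Construction of the model}

Let $W$ be large and put $J=\lfloor W/(4\kappa_0)\rfloor$ and $j_*=W+2q$. By
\eqref{eq:floquet}, $\mu_J<W^2$ and $6W^2\le\mu_{j_*}\le CW^2$.

\paragraph{Compressing the tail.}
The positive measures $\tau_\pm=\sum_{j>j_*}a_j^\pm\delta_{1/\mu_j}$ have mass
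at most $\kappa_0$ and are supported in $[0,1/(6W^2)]$. We compress them by
Gauss quadrature, as is done for optimal finite difference grids~\cite{DK}. For
any $R\ge1$ this gives positive measures $\wt\tau_\pm$, with at most $R$ atoms
in the same interval and the same moments up to order $2R-1$. Expanding in a
geometric series, we see that
\[
 f_\pm(\lambda)=\int\frac{\dd(\tau_\pm-\wt\tau_\pm)(t)}{1-\lambda t}
 \qquad\text{satisfies}\qquad\norm{f_\pm}_3\le C4^{-R}.
\]

\paragraph{Absorbing the quadrature error.}
Let $I_+$ and $I_-$ be the even and the odd integers in $(W,j_*]$. Each set has
$q$ elements. Put
\[
 Z_\pm(\lambda)=\prod_{j\in I_\pm}\frac{\lambda-\mu_j}{W^2},
\]
so that $\norm{Z_\pm}_3\le e^{CW}$. Apply Proposition~\ref{prop:interp} to
$Z_\pm f_\pm$, and call the result $Q_\pm$. By partial fractions,
\begin{equation}\label{eq:partial}
 \frac{Q_\pm(\lambda,k)}{Z_\pm(\lambda)}
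 =\sum_{j\in I_\pm}\frac{r_j(k)}{1-\lambda/\mu_j},\qquad
 r_j(k)=-\frac{Q_\pm(\mu_j,k)}{\mu_jZ_\pm'(\mu_j)}\in\R .
\end{equation}
Since $Q_\pm$ has degree less than $q$ and $\mu_j\le CW^2$, we have
$\norm{Q_\pm(\mu_j,\cdot)}\le e^{CW}4^{-R}$. The quotient $S/Z_\pm$ is entire,
and $|Z_\pm|\ge1$ on the circle $|\lambda|=\mu_{j_*}+W^2$. The maximum principle
therefore gives $|S'(\mu_j)/Z_\pm'(\mu_j)|\le e^{CW}$. Comparing with
\eqref{eq:margin}, we obtain $\norm{r_j}\le e^{CW}4^{-R}a_j^\pm$. We now fix
$R\ge W$ to be a large constant multiple of $W$, so that
\begin{equation}\label{eq:small}
 \norm{r_j}\le a_j^\pm\qquad(j\in I_\pm).
\end{equation}

Form a finite list of pairs $(t_i,\hat p_i(k))$ as follows. For $j\le j_*$ take
$t_j=1/\mu_j$, with $\hat p_j=p_j+r_j\varsigma_\pm$ if $j\in I_\pm$ and
$\hat p_j=p_j$ if $j\le W$. For each atom of $\wt\tau_\pm$, at $t$ with mass
$w$, add the pair $(t,w\varsigma_\pm)$. By \eqref{eq:small}, every $\hat p_i$ is
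nonnegative. Define
\[
 \hat Y(\lambda,k)=Y_0(k)-\lambda\sum_i\frac{\hat p_i(k)}{1-\lambda t_i}.
\]
By \eqref{eq:Y} and \eqref{eq:partial},
$\hat Y-Y=\lambda\sum_\pm\varsigma_\pm(f_\pm-Q_\pm/Z_\pm)$. Hence
\begin{equation}\label{eq:exact}
 \hat Y(\lambda_j(k),k)=0\qquad(j\le J,\ 0<|k|<\pi).
\end{equation}

\paragraph{An exact model of infinite range.}
Consider the Hermitian forms
\begin{equation}\label{eq:arrow}
 \hat K=Y_0(k)|v_0|^2+\sum_i|u_i|^2,\qquad
 \hat M=\sum_i\bigl|\hat p_i(k)^{1/2}v_0+t_i^{1/2}u_i\bigr|^2 .
\end{equation}
They are bounded above by a constant, since $\sum_i\hat p_i\le C$. Also
$\hat K+\hat M\ge c$, because $p_1+p_2\ge c$ by \eqref{eq:margin}. Eliminating
the $u_i$ gives
\[
 \det(\hat K-\lambda\hat M)=\hat Y(\lambda,k)\prod_i(1-\lambda t_i).
\]
Let $0<|k|<\pi$. In $[0,\mu_J]$ the product has only the simple zeros
$\mu_1,\dots,\mu_J$. These are poles of $\hat Y$, since $p_j(k)>0$. The
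eigenvalues in $[0,\mu_J]$ are therefore the zeros of $\hat Y$. As
$\partial_\lambda\hat Y<0$, each of the intervals
$[0,\mu_1),(\mu_1,\mu_2),\dots,(\mu_{J-1},\mu_J)$ contains at most one zero, and
it is simple. By \eqref{eq:exact}, the first $J$ eigenvalues of
\eqref{eq:arrow} are exactly $\lambda_1(k),\dots,\lambda_J(k)$. By continuity
this also holds at $k=0$ and $k=\pi$.

\paragraph{Truncation.}
Truncate the Fourier series of each $r_j$ at degree $R$, and call the resulting
weights $\wt p_i$. They have degree at most $R+1$. By \eqref{eq:small} they are
still nonnegative, and
\[
 \sum_i\bigl|\hat p_i^{1/2}-\wt p_i^{\,1/2}\bigr|^2
 \le\sum_i|\hat p_i-\wt p_i|\le Ce^{-\varphi(WR)} .
\]
Thus $\hat M$ changes by at most $Ce^{-\varphi(WR)/2}$ in norm. By the min--max
principle for $\hat M/(\hat K+\hat M)$, the numbers $1/(1+\lambda_j)$ obey a
bound of the same form. Since $\lambda_J<W^2$ and $W$ is large, the first $J$
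eigenvalues change by at most
\begin{equation}\label{eq:1derror}
 CW^4e^{-\varphi(WR)/2}\le C\exp(-cW^2/\log^2W).
\end{equation}

\paragraph{One chain for all the weights.}
By the Fej\'er--Riesz theorem,
$\wt p_i=|\sum_{l=0}^{R+1}b_{il}e^{ilk}|^2$. Replacing $\wt p_i^{\,1/2}$ by this
polynomial only changes the phase of $u_i$. Introduce further variables
$v_1,\dots,v_{R+1}$, and set
\[
 \wt K=Y_0(k)|v_0|^2+\sum_i|u_i|^2+L\sum_{l=0}^{R}|v_{l+1}-e^{ik}v_l|^2,\qquad
 \wt M=\sum_i\Bigl|\sum_lb_{il}v_l+t_i^{1/2}u_i\Bigr|^2 .
\]
This pencil has the form \eqref{eq:affine}, its mass matrix is constant, and
$\wt K+\wt M>0$ for $L>0$. As $L\to\infty$, the largest $J$ eigenvalues of
$\wt M$ relative to $\wt K+\wt M$ decrease to those of the problem constrained
by $v_l=e^{ilk}v_0$. That problem is the truncated model. The convergence is
uniform in $k$ by Dini's theorem. Choose $L$ large, and then add a sufficiently
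small positive multiple of the identity to $\wt M$. We obtain a lattice model of
size at most $j_*+3R+2\le CW$, with at most twice the error
\eqref{eq:1derror}. It remains to take $W$ proportional to $n$.

\begin{theorem}[Upper bound in one dimension]\label{thm:1d}
There are $c,C>0$, depending only on $\kappa_0$, with the following property.
For every one-dimensional scalar medium and every $n\ge C$ there is a lattice
model of size $n$, with mass matrix independent of $k$, such that
\[
 |\wt\lambda_j(k)-\lambda_j(k)|\le C\exp\Bigl(-\frac{c\,n^2}{\log^2n}\Bigr)
 \qquad\text{for all }j\le cn\text{ and }k\in\BZ .
\]
\end{theorem}

A size of order $|\log\eps|^{1/2}\log|\log\eps|$ therefore suffices for any
fixed number of bands. The chain is very stiff, and in contrast with
Theorem~\ref{thm:upper} we claim no polynomial bound on the largest eigenvalue.

\subsection{A lower bound for every medium}\label{sec:1dlower}

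Constants may now depend on the medium. Let $n$ be large, and suppose that a
model of size $n$ reproduces the first band with error at most $\eps\le1$. The
formula
\[
 P(\lambda,2\cos k)=\det(\wt K(k)-\lambda\wt M(k))\,
 \det(\wt K(-k)-\lambda\wt M(-k))
\]
defines a nonzero polynomial $P(\lambda,x)$ of degree at most $2n$ in each
variable. Scale it so that its largest coefficient has modulus one. Put
$F(\lambda)=P(\lambda,\Delta(\lambda))$ and $r=\mu_{2n+1}$, which is of order
$n^2$. Let $I=\lambda_1(\BZ)$, an interval of positive length. Since $P$
vanishes on the first band of the model,
\[
 |F|\le C^n\eps\ \text{ on }I,\qquad|F|\le e^{Cn^2}\ \text{ for }|\lambda|\le2r .
\]

For $x\in[-1,1]$, the equation $\Delta(\lambda)=x$ has $2n+1$ roots in $[0,r]$.
Between consecutive roots lies a point $\mu_j$, where $|\Delta|\ge2$. Since
$|\Delta'|\le e^{Cn}$ on $[0,r]$, the roots are at least $e^{-Cn}$ apart. At
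these roots $P(\lambda,x)=F(\lambda)$. Lagrange interpolation, first in
$\lambda$ and then in $x$, bounds all coefficients of $P$ by
$e^{Cn^2}\max_{[0,r]}|F|$. Hence $\max_{[0,r]}|F|\ge e^{-Cn^2}$.

Let $\mathcal G(\lambda)=\log|\lambda|+c_I+o(1)$ be the Green function of
$\C\setminus I$ with pole at infinity. In $\{|\lambda|<2r\}\setminus I$, the
harmonic measure of $I$ is at least
$1-\mathcal G(\lambda)/\min_{|\zeta|=2r}\mathcal G(\zeta)$. For $|\lambda|\le r$
this is at least $c/\log n$. The two-constants theorem now gives
\[
 -Cn^2\le\log\max_{[0,r]}|F|\le Cn^2+\frac c{\log n}\log\eps .
\]
Small values of $n$ are covered by the monotonicity of $e_n^1$.

\begin{theorem}[Lower bound in one dimension]\label{thm:1dlower}
For every one-dimensional scalar medium there is $C$ such that
$e_n^1\ge\exp(-Cn^2\log n)$ for all $n\ge2$.
\end{theorem}

\section{Lower Bounds for Composites in Any Dimension}\label{sec:lower}

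The pencils of Proposition~\ref{prop:abstract} need not come from
\eqref{eq:pde}, and Theorem~\ref{thm:1d} shows that this distinction can change
the exponent. We now prove that composites admit no exponent beyond $2/d$. Fix
$\med_1\in\calX$ and a radius $r>0$. Constants may depend on $d$, $\med_1$ and
$r$. The singular values of an operator are written
$\sigma_1\ge\sigma_2\ge\cdots$.

\subsection{The acoustic branch}

Put $\med_t=(1-t)(1,1)+t\med_1$. Write $\psi=e^{i\kk\cdot\xx}u$, with $u$
periodic and $\int_\Omega u=1$. At $\kk=0$ and $0\le t\le1$, the pair
$(\lambda,u)=(0,1)$ is a solution, and the linearization
\[
 (\dot\lambda,\dot u)\mapsto
 \Bigl(-\nabla\cdot E\nabla\dot u-\dot\lambda\rho,\ \int_\Omega\dot u\Bigr)
\]
is invertible from $\C\times H^1_{\rm per}$ to $H^{-1}_{\rm per}\times\C$. By
the implicit function theorem and compactness of the segment, there is
$0<r_0\le1/d$ such that $\lambda(\kk;\med)$ and $u(\kk;\med)$ are bounded and
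jointly holomorphic for complex $|\kk|_\infty<r_0$ and complex $\med$ within
$r_0$ of the segment. After decreasing $r_0$, we have $\lambda=\lambda_1$ and
$\lambda_2-\lambda_1\ge c$ for real arguments.

Let $\calQ=[r_0/4,r_0/2]^d$. There is $\vartheta\in(0,1)$ such that holomorphic
functions satisfy
\begin{equation}\label{eq:twoconst}
 \sup_{|\kk|_\infty\le r_0/2}|f|\le C\norm f_{L^2(\calQ)}^{\vartheta}
 \Bigl(\sup_{|\kk|_\infty<r_0}|f|\Bigr)^{1-\vartheta}.
\end{equation}
Indeed, Cauchy's bound on the gradient converts the $L^2$ norm on $\calQ$ into
a uniform norm, with a loss in the exponent. One then applies the two-constants
theorem in one variable at a time.

\subsection{Independent variations of the band}

Let $p\ge2$, and let $m\ge cp^d$ be the number of multi-indices $\alpha$ with
$|\alpha|$ even and at most $p$. We use a consequence of tensor-product Lagrange
interpolation: a polynomial of degree $O(p)$ that is bounded by one on a fixed
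cube has coefficients at most $p^{Cp}$.

\paragraph{Two explicit operators.}
Let $\mathcal R=2\pi\{1,\dots,2p+1\}^d$. For $\bb\in\mathcal R$ put
$\yy_\bb=2\bb/|\bb|^2$ and
\[
 F_\bb(\kk)=\sum_\pm\frac1{|\bb|^2\pm2\kk\cdot\bb}
 =\frac2{|\bb|^2}\sum_{l\ge0}(\kk\cdot\yy_\bb)^{2l}.
\]
Define $\mathcal A_1:\C^{\mathcal R}\to L^2(\calQ)$ and
$\mathcal A_2:L^2(\Omega)\to L^2(\calQ)$ by
\[
 \mathcal A_1w=\sum_\bb w_\bb F_\bb,\qquad
 \mathcal A_2f=\int_\Omega f(\xx)\,e^{i\kk\cdot\xx}\dd\xx .
\]
We claim that
\begin{equation}\label{eq:seed}
 \sigma_m(\mathcal A_1)\ge p^{-Cp},\qquad\sigma_m(\mathcal A_2)\ge p^{-Cp}.
\end{equation}

Suppose that $P$ has total degree at most $p$ and $|P(\yy_\bb)|\le1$ for all
$\bb$. Then $|\xx|^{2p}P(2\xx/|\xx|^2)$ is a polynomial of degree at most $2p$,
bounded by $p^{Cp}$ on the grid $\mathcal R$. By Lagrange interpolation it is
bounded by $p^{Cp}$ on $[1,2]^d$. So $P$ is bounded by $p^{Cp}$ on a fixed cube,
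and its coefficients are at most $p^{Cp}$. Thus the matrix
$(\yy_\bb^\alpha)$, with $m$ columns, has $\sigma_m\ge p^{-Cp}$. For even
$|\alpha|$, the coefficient of $\kk^\alpha$ in $\mathcal A_1w$ is
\[
 \frac{|\alpha|!}{\alpha!}\sum_\bb\frac{2w_\bb}{|\bb|^2}\,\yy_\bb^\alpha .
\]
Hence, for all $w$ in some $m$-dimensional subspace, $\mathcal A_1w$ has a
Taylor coefficient of order at most $p$ and modulus at least $p^{-Cp}|w|$.
Cauchy's estimates and \eqref{eq:twoconst} give the first bound.

For the second, let $f$ be a polynomial of total degree at most $p$ with
$\norm f_{L^2(\Omega)}=1$. Expansion in Legendre polynomials shows that its
coefficients are at most $p^{Cp}$. Since $\int f\bar f=1$, some moment
$\int f\xx^\alpha$ with $|\alpha|\le p$ has modulus at least $p^{-Cp}$. Up to
the factor $i^{|\alpha|}/\alpha!$, this is a Taylor coefficient of
$\mathcal A_2f$. We conclude as before, and \eqref{eq:seed} is proved.

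\paragraph{A nearly uniform medium.}
Let $V_w=2\sum_\bb w_\bb\cos(\bb\cdot\xx)$, and consider the medium $(1,1+V_w)$.
The Fourier coefficients of the equation for $u$ give, for small $w$ and
uniformly on $\calQ$,
\[
 u=1+|\kk|^2\sum_{\bb,\pm}
 \frac{w_\bb\,e^{\pm i\bb\cdot\xx}}{|\bb|^2\pm2\kk\cdot\bb}+O(p^C|w|^2).
\]
The mean of the same equation is $|\kk|^2=\lambda(1+\int V_wu)$. Therefore
\[
 \lambda=|\kk|^2-|\kk|^4\sum_\bb w_\bb^2F_\bb(\kk)+O(p^C|w|^3).
\]
The remainders and their derivatives in $w$ are controlled by Cauchy's
estimates, since $\norm{V_w}_\infty\le p^C|w|$.

For any $\med$ within $r_0/2$ of the segment, define three operators into
$L^2(\calQ)$:
\[
 \mathcal Dw=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}
 \lambda\bigl(\kk;\med+s(0,V_w)\bigr),\qquad
 \mathcal Uf=\int_\Omega f\,u,\qquad
 \mathcal Vf=\int_\Omega f\,\psi .
\]
They are holomorphic in $\med$ and have norm at most $p^C$. At
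$\med=(1,1+\eta V_{\mathbf 1})$, where $\mathbf 1=(1,\dots,1)$, the expansions
give
\begin{gather*}
 \mathcal Dw=-2\eta|\kk|^4\mathcal A_1w+O(p^C\eta^2|w|),\qquad
 \mathcal UV_w=\eta|\kk|^2\mathcal A_1w+O(p^C\eta^2|w|),\\
 \mathcal V=\mathcal A_2+O(p^C\eta).
\end{gather*}
On $\calQ$ we have $|\kk|\ge c$. Take $\eta=p^{-C_1p}$ with $C_1$ large. By
\eqref{eq:seed}, all three operators have $\sigma_m\ge p^{-Cp}$ at this medium.

\paragraph{Transport to the given medium.}
Follow the path $\med(t)=\med_t+(0,\eta V_{\mathbf 1})$. For $t$ in an interval
$[t_0,1]$ independent of $p$, it stays within $r/2$ of $\med_1$. Compress each
of the three operators to its leading $m$ left and right singular vectors at
$t=0$, and let $\Xi(t)$ be the product of the three $m\times m$ determinants.
This function is holomorphic and bounded by $p^{Cm}$ in a fixed complex
neighborhood of $[0,1]$, and $|\Xi(0)|\ge p^{-Cpm}$. By the two-constants
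theorem there is $t\in[t_0,1]$ with $|\Xi(t)|\ge p^{-Cpm}$, for a larger $C$.
Each of the three determinants then satisfies a bound of this form.

Each determinant is at most $\sigma_1\cdots\sigma_m$ in modulus. Every factor is
at most $p^C$, and at least half of them are at most $\sigma_{m'}$, where
$m'=\lceil m/2\rceil$. At the real medium $\med_*=\med(t)$ we conclude that
\begin{equation}\label{eq:transport}
 \sigma_{m'}(\mathcal D),\ \sigma_{m'}(\mathcal U),\ \sigma_{m'}(\mathcal V)
 \ \ge\ \tau:=p^{-C_2p},
\end{equation}
where $C_2$ may be taken as large as we wish.

\subsection{Consequences for lattice models and for projection}

\paragraph{Lattice models.}
At $\med_*$ the operator $\mathcal D$ is real. By \eqref{eq:transport} there is
a real subspace of dimension $m'$ on which $\norm{\mathcal Dw}\ge\tau|w|$. Its
ball of radius $\tau^2$ contains at least $\tau^{-m'}$ points at mutual distance
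at least $\tau^3$. On this ball, the derivative of
$w\mapsto\lambda(\cdot\,;\med_*+(0,V_w))$ differs from $\mathcal D$ by at most
$p^C\tau^2\le\tau/2$. The corresponding first bands are therefore at mutual
distance at least $\tau^4/2$ in $L^2(\calQ)$, and so also in the uniform norm.
They are uniformly bounded and Lipschitz, and the media lie within $r$ of
$\med_1$.

Suppose that $n\le1/\tau$ and that all these media have $e_n^1<\tau^5$.
Proposition~\ref{prop:count} gives $m'\log(1/\tau)\le Cn^2\log(n/\tau^5)$, and
hence $m'\le Cn^2$. This is false when $p$ is a large multiple of $n^{2/d}$. For
that $p$, one of the media has
$e_n^1\ge\tau^5\ge\exp(-Cn^{2/d}\log n)$.

\paragraph{Projection.}
Now take $p$ to be a large multiple of $n^{1/d}$, so that $m'>2^dn$, and
consider the medium $\med_*$. Expanding a Ritz vector in eigenfunctions and
using $\lambda_2-\lambda_1\ge c$, we get
\[
 \wt\lambda_1(\kk)-\lambda_1(\kk)\ge
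 c\operatorname{dist}_{L^2}\bigl(\psi(\kk),X(\kk)\bigr)^2,\qquad\kk\in\calQ .
\]
Suppose that all $X(\kk)$ lie in a space $Z$ of dimension at most $2^dn$. The
functions $f$ with $\int fh=0$ for all $h\in Z$ form a subspace of codimension
less than $m'$. They satisfy
$|\mathcal Vf(\kk)|\le\norm f\operatorname{dist}(\psi(\kk),Z)$. By
\eqref{eq:transport}, the supremum of this distance over $\calQ$ is at least
$\tau$. If instead the spaces $e^{-i\kk\cdot\xx}X(\kk)$ lie in $Z$, the same
argument applies with $u$ and $\mathcal U$. Hence
$\pi_n\ge c\tau^2\ge\exp(-Cn^{1/d}\log n)$.

\paragraph{Fixed media.}
Both $e_n^1$ and $\pi_n$ are continuous on $\calX$, because a small change of
the medium multiplies every Rayleigh quotient by a factor uniformly close to
one. By what we have just shown, for each $\ell$ the open sets
\[
 \bigcup_{n\ge\ell}\bigl\{e_n^1>\exp(-n^{2/d}\log^2n)\bigr\},\qquad
 \bigcup_{n\ge\ell}\bigl\{\pi_n>\exp(-n^{1/d}\log^2n)\bigr\}
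\]
are dense in $\calX$. Baire's theorem gives the last assertion below.

\begin{theorem}[Lower bounds for composites]\label{thm:lower}
Let $d\ge1$ and let $\mathcal O\subset\calX$ be a nonempty open set of scalar
media. There is $C$ such that, for all $n\ge2$,
\[
 \sup_{\mathcal O}e_n^1\ge\exp(-Cn^{2/d}\log n),\qquad
 \sup_{\mathcal O}\pi_n\ge\exp(-Cn^{1/d}\log n).
\]
For every medium in a dense $G_\delta$ subset of $\calX$, each of the
inequalities $e_n^1>\exp(-n^{2/d}\log^2n)$ and $\pi_n>\exp(-n^{1/d}\log^2n)$
holds for infinitely many $n$.
\end{theorem}

For $d\ge3$ the first bound cannot hold for every individual medium. The first
band of a uniform medium is a sum of one-dimensional bands. It is approximated
by a Kronecker sum of one-dimensional matrices from
Proposition~\ref{prop:long}, whose frequencies lie on the coordinate axes.
Proposition~\ref{prop:fold} then gives $e_n^1\le Ce^{-cn}$.

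Theorems~\ref{thm:upper}, \ref{thm:1d}, \ref{thm:1dlower} and \ref{thm:lower}
together answer the question posed in the introduction.

\begin{theorem}[Optimal exponent]\label{thm:main}
Let $d,J\ge1$, and let $\mathcal O\subset\calX$ be a nonempty open set of scalar
media with a common bound $\kappa_0$. Then
\[
 \sup_{\mathcal O}e_n^J=\exp\bigl(-n^{2/d+o(1)}\bigr),\qquad\text{whereas}\qquad
 \sup_{\mathcal O}\pi_n\ge\exp\bigl(-n^{1/d+o(1)}\bigr).
\]
For $d=1$, every individual scalar medium satisfies
$e_n^J=\exp(-n^{2+o(1)})$.
\end{theorem}

\section{Conclusions}

For the lowest bands of scalar composites, the smallest model that couples
neighboring cells and reaches accuracy $\eps$ has size $|\log\eps|^{d/2}$. This
holds in the worst case over any uniformly bounded open set of media, up to
powers of $\log|\log\eps|$. In the same sense, projection needs at least the
square of this size. A basis that attains the Kolmogorov $n$-width can thus give
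a model of the dispersion surfaces that is far from the smallest, and no better
choice of snapshots removes the difference.

The width remains the correct limit for approximating Bloch modes from a fixed
subspace, which is the setting of \cite{Srivastava}. Our models avoid it because
their coordinates are not amplitudes of fixed displacement fields. The
restriction to neighboring cells matters for our lower bounds:
Proposition~\ref{prop:long} shows that bounded size suffices if the coupling
range may grow like $|\log\eps|$.

Several questions remain. For composites, logarithmic factors separate our upper
and lower bounds. The constants have not been optimized, and we have not tested
numerically at which tolerance the new models become smaller than projected
ones. It would be useful to have a version of Theorem~\ref{thm:1d} with
polynomially bounded stiffness. Finally, the two polarizations of a planar
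photonic crystal are cases of \eqref{eq:pde}, but the three-dimensional Maxwell
operator has an infinite-dimensional kernel and is not covered here.

\appendix
\section{Affine Form of the Continuous Problem}\label{app}

Let $\chi(t)=\max(0,2t-1)$. On $H^1(\Omega)$, scalar or vector valued, define
\[
 (R_lu)(\xx)=\chi(x_l)\,u(x_1,\dots,1-x_l,\dots,x_d),\qquad
 T(\kk)=\prod_{l=1}^d\bigl(I+(z_l-1)R_l\bigr).
\]
The $R_l$ are bounded and commute. They satisfy $R_l^2=0$, because
$\chi(t)\chi(1-t)=0$. So $T(\kk)$ has the inverse $\prod_l(I-(z_l-1)R_l)$, and
both are bounded uniformly on $\BZ$. The $l$-th factor keeps the trace at
$x_l=0$ and adds $z_l-1$ times that trace at $x_l=1$. It preserves the boundary
conditions in the other directions. Hence $T(\kk)$ maps $V=H^1_{\rm per}$
isomorphically onto $H^1_\kk$.

Let $K_{\rm g}$ and $M_{\rm g}$ represent the stiffness and mass forms on
$H^1(\Omega)$, and regard $T(\kk)$ as a map from $V$ into that space. Then
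$K=T^*K_{\rm g}T$ and $M=T^*M_{\rm g}T$ have the form \eqref{eq:affine} and the
bands of the medium. Rellich's theorem makes $M$ compact. The bounds on the
coefficients give \eqref{eq:A1}, with the help of Korn's inequality in the
elastic case. By the min--max principle, $\lambda_J(\kk)$ is at most the $J$-th
Dirichlet eigenvalue of the cell, and $\lambda_{N+1}(\kk)$ is at least the
$(N+1)$-th Neumann eigenvalue. The latter tends to infinity with $N$, uniformly
for given bounds on the coefficients. This gives \eqref{eq:A2}.

\begin{thebibliography}{99}

\bibitem{Shirley} E.~L. Shirley. Optimal basis sets for detailed Brillouin-zone
integrations. \emph{Phys. Rev. B} 54 (1996), 16464.

\bibitem{Hussein} M.~I. Hussein. Reduced Bloch mode expansion for periodic media
band structure calculations. \emph{Proc. R. Soc. A} 465 (2009), 2825--2848.

\bibitem{BMS} D. Krattiger and M.~I. Hussein. Bloch mode synthesis: ultrafast
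methodology for elastic band-structure calculations. \emph{Phys. Rev. E} 90
(2014), 063306.

\bibitem{Srivastava} A. Srivastava. On the optimality of reduced-order models
for band structure computations: a Kolmogorov $n$-width perspective.
arXiv:2604.04338 (2026).

\bibitem{SlaterKoster} J.~C. Slater and G.~F. Koster. Simplified LCAO method for
the periodic potential problem. \emph{Phys. Rev.} 94 (1954), 1498--1524.

\bibitem{Kazemi} A. Kazemi et al. Non-local phononic crystals for dispersion
customization and undulation-point dynamics. arXiv:2302.00591 (2023).

\bibitem{Cook} P. Cook, D. Jammooa, M. Hjorth-Jensen, D.~D. Lee and D. Lee.
Parametric matrix models. arXiv:2401.11694 (2024).

\bibitem{Ainsworth} M. Ainsworth. Discrete dispersion relation for $hp$-version
finite element approximation at high wave number. \emph{SIAM J. Numer. Anal.} 42
(2004), 553--575.

\bibitem{AinsworthWajid} M. Ainsworth and H.~A. Wajid. Optimally blended
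spectral-finite element scheme for wave propagation and nonstandard reduced
integration. \emph{SIAM J. Numer. Anal.} 48 (2010), 346--371.

\bibitem{DengCalo} Q. Deng and V. Calo. Dispersion-minimized mass for
isogeometric analysis. arXiv:1711.02979 (2017).

\bibitem{SMV} I. Souza, N. Marzari and D. Vanderbilt. Maximally localized
Wannier functions for entangled energy bands. \emph{Phys. Rev. B} 65 (2001),
035109.

\bibitem{CGLM} H. Cornean, D. Gontier, A. Levitt and D. Monaco. Localised
Wannier functions in metallic systems. \emph{Ann. Henri Poincar\'e} 20 (2019),
1367--1391. arXiv:1712.07954.

\bibitem{Kuchment} P. Kuchment. Tight frames of exponentially decaying Wannier
functions. \emph{J. Phys. A} 42 (2009), 025203.

\bibitem{Boralevi} A. Boralevi, J. van Doornmalen, J. Draisma, M.~E.
Hochstenbach and B. Plestenjak. Uniform determinantal representations.
\emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 415--441. arXiv:1607.04873.

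\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear
manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{ComanPoletsky} D. Coman and E.~A. Poletsky. Transcendence measures and
algebraic growth of entire functions. \emph{Invent. Math.} 170 (2007), 103--145.

\bibitem{PollackRoy} R. Pollack and M.-F. Roy. On the number of cells defined by
a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I} 316 (1993),
573--577.

\bibitem{BES} B.~M. Brown, M.~S.~P. Eastham and K.~M. Schmidt. \emph{Periodic
Differential Operators}. Birkh\"auser, 2013.

\bibitem{Dynkin} E.~M. Dyn'kin. The pseudoanalytic extension. \emph{J. Anal.
Math.} 60 (1993), 45--70.

\bibitem{FG} H.~G. Feichtinger and K. Gr\"ochenig. Iterative reconstruction of
multivariate band-limited functions from irregular sampling values. \emph{SIAM
J. Math. Anal.} 23 (1992), 244--261.

\bibitem{DK} V. Druskin and L. Knizhnerman. Gaussian spectral rules for the
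three-point second differences: I. \emph{SIAM J. Numer. Anal.} 37 (1999),
403--422.

\end{thebibliography}

\end{document}
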